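# Imperfect Interventions Can Replace Faithfulness in Score-Based Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Brouillard et al. (2020) proved that maximizing their DCDI score identifies the interventional Markov equivalence class of a causal graph, and also the intervention targets when these are unknown. Their theorems assume interventional faithfulness, which fails when causal paths cancel. We reach the same conclusions, for the same score, under strictly weaker assumptions. Faithfulness is needed only on certain *fragile blocks* of variables, which can be computed in polynomial time, and an intervention can supply it there. This gives an exact criterion. Generic imperfect interventions identify the class and the targets for every minimal observational distribution if and only if every fragile block meets a target. In particular, it suffices to target each variable once, in any grouping. For perfect interventions, the criterion is that no block is fragile.

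## 1 Introduction

Experiments reveal causal relations that observation alone leaves ambiguous. Most of the theory of causal discovery nevertheless gives them a secondary role. The observational distribution is assumed to be faithful, so it already determines the Markov equivalence class, and interventions only orient the remaining edges. An experimenter has no control over this assumption, and it is doubtful in regulated systems whose pathways compensate for one another [11].

The guarantees for Differentiable Causal Discovery with Interventions (DCDI) [2] are of this kind. They allow nonparametric mechanisms, imperfect interventions on arbitrary sets of variables, and unknown targets. They require, however, that the graph explain every conditional independence of the observational distribution and every invariance under intervention. In this work, we determine where this requirement is needed and where interventions make it superfluous.

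### 1.1 Contributions

- We strengthen both identification theorems of [2]. Global faithfulness is replaced by minimality, a generic condition on the interventions, and faithfulness on fragile blocks only (Theorem 1 in Section 3.1 and Theorem 2 in Section 3.2).
- We characterize the intervention designs under which minimality is the only condition needed on the observational distribution. We also show that faithfulness cannot be waived on any one fragile block (Theorem 3 in Section 3.3).
- We recognize fragile blocks in polynomial time (Proposition 6). We also give conditions under which the learner need not know which data set is observational (Corollary 11).

## 2 Background and related work

### 2.1 Definitions

**Causal graphical models.** Let $V=\{1,\dots,d\}$. All densities are strictly positive Lebesgue densities, and equalities between functions hold almost everywhere (a.e.). A function *depends on* $x_i$ if it is not a.e. equal to a function of the other coordinates. For a directed acyclic graph (DAG) $\mathcal G$, we write $|\mathcal G|$ for its number of edges and $\pi_j^{\mathcal G}$ for the parents of $j$. The set $\mathcal M(\mathcal G)$ consists of the densities with $p(x)=\prod_j p(x_j\mid x_{\pi_j^{\mathcal G}})$.

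**Interventions.** An interventional family is a list $\mathcal I=(I_1,\dots,I_K)$ of targets $I_k\subseteq V$ with $I_1=\emptyset$. Its size is $|\mathcal I|=\sum_k|I_k|$. Let $\mathcal M_{\mathcal I}(\mathcal G)$ be the set of tuples $(f^{(1)},\dots,f^{(K)})$ of densities in $\mathcal M(\mathcal G)$ such that
$$f^{(k)}(x_j\mid x_{\pi_j^{\mathcal G}})=f^{(1)}(x_j\mid x_{\pi_j^{\mathcal G}})\qquad\text{whenever } j\notin I_k .$$
The data are a tuple $(p^{(k)})_k\in\mathcal M_{\mathcal I^*}(\mathcal G^*)$, where $\mathcal G^*$ and $\mathcal I^*$ are the ground truth. A pair $(\mathcal G,\mathcal I)$ *fits* if the data lie in $\mathcal M_{\mathcal I}(\mathcal G)$. An intervention on $j$ is *perfect* if the new conditional ignores the parents of $j$. General interventions are called *imperfect*.

**Equivalence.** The $\mathcal I^*$-Markov equivalence class $\mathcal E$ consists of the DAGs $\mathcal G$ with $\mathcal M_{\mathcal I^*}(\mathcal G)=\mathcal M_{\mathcal I^*}(\mathcal G^*)$. An edge is *cut* if some $I_k^*$ contains exactly one of its ends. By Yang et al. [19], $\mathcal G\in\mathcal E$ if and only if $\mathcal G$ and $\mathcal G^*$ have the same skeleton, the same immoralities and the same orientation of every cut edge.

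### 2.2 The DCDI score

For each $(\mathcal G,\mathcal I)$, DCDI uses neural networks with weights $\phi$ to specify a tuple $(f^{(k)}_{\mathcal G\mathcal I\phi})_k$ that obeys the factorization and invariances above. Its score is
$$\mathcal S(\mathcal G,\mathcal I)=\sup_\phi\sum_{k=1}^K\mathbb E_{p^{(k)}}\log f^{(k)}_{\mathcal G\mathcal I\phi}(X)-\lambda|\mathcal G|-\lambda_R|\mathcal I| . \tag{1}$$
With known targets one fixes $\mathcal I=\mathcal I^*$, drops the last term, and writes $\mathcal S_{\mathcal I^*}(\mathcal G)$. We keep the three regularity conditions of [2].

**Assumption 1 (Regularity).** The model densities are strictly positive, the model for $(\mathcal G^*,\mathcal I^*)$ contains the data, and each $p^{(k)}$ has finite differential entropy.

The remaining assumption of [2] is *$\mathcal I^*$-faithfulness*. Add to $\mathcal G^*$, for each $k\ge2$, a source $\zeta_k$ whose children are $I_k^*$. The assumption has two clauses:

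1. Every conditional independence of $p^{(1)}$ is a d-separation of $\mathcal G^*$.
2. If $p^{(k)}(x_A\mid x_Z)=p^{(1)}(x_A\mid x_Z)$, then $A$ is d-separated from $\zeta_k$ given $Z$ and the other added sources.

Under these assumptions and for small penalties, Theorems 1 and 2 of [2] state that every maximizer lies in $\mathcal E$ and, with unknown targets, recovers $\mathcal I^*$.

### 2.3 Weaker forms of faithfulness

**Observational relaxations** include adjacency and orientation faithfulness [14] and the sparsest Markov representation assumption [15], which also appears in differentiable structure learning [6]. They still require $p^{(1)}$ to determine the Markov equivalence class. Our assumptions do not.

**Results for imperfect interventions** include those of Yang et al. [19] and Squires et al. [16], who assume a faithful observational distribution together with interventional faithfulness conditions. Turkoglu et al. [18] carry the guarantee of [2] over to cyclic models.

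**Results without faithfulness** are known for linear models under suitable perfect interventions [8], and for single-variable interventions on essentially all variables [10]. The closest recent work is that of Mazaheri et al. [11], which builds on [3]. It recovers the DAG from $O(d^2)$ adaptively chosen perfect interventions with known targets, under a faithfulness condition that tolerates path cancellation. Edges that are the only directed path between their ends are central there, as they are here. Under faithfulness, the edges that a design must cut to identify the DAG are the covered edges [5].

**Genericity results** show that faithfulness is typical when all mechanisms are perturbed [1, 12]. We fix the observational mechanisms, possibly adversarially, and perturb only the interventions. To our knowledge, no earlier work characterizes the designs for which this suffices to identify $\mathcal E$ and $\mathcal I^*$ from imperfect interventions.

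## 3 Identification without global faithfulness

We first treat known targets, then unknown targets, and finally the choice of design.

### 3.1 Imperfect interventions with known targets

Delete the cut edges from the skeleton of $\mathcal G^*$, and call the resulting connected components *blocks*. Every target is a union of blocks. An edge $a\to b$ of a DAG $\mathcal H$ is *covered* if $\pi_b^{\mathcal H}=\pi_a^{\mathcal H}\cup\{a\}$.

**Definition 1 (Fragile block).** An edge $a\to b$ of $\mathcal H\in\mathcal E$ is *fragile in $\mathcal H$* if it is not cut, is not covered, and is the only directed path from $a$ to $b$. A block is *fragile* if it contains an edge that is fragile in some member of $\mathcal E$.

Reversing a fragile edge produces a DAG outside $\mathcal E$, although no target separates the ends of the edge.

**Definition 2 (Faithfulness on a set).** Let $S$ be a union of blocks. A density $p$ is *faithful on $S$* if the following holds for all distinct $i,j$ and all $Z\subseteq V\setminus\{i,j\}$. The variables $X_i$ and $X_j$ are dependent given $X_Z$ whenever $\mathcal G^*$ has a chordless path between $i$ and $j$, with all its arrowheads in $S$, that either

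- has no collider and no node in $Z$, or
- is an immorality $i\to\ell\leftarrow j$ with $\ell\in Z$.

For $\mu\in\mathbb R^{I_k^*}$, let $p^{k,\mu}$ be the density obtained from $p^{(1)}$ by replacing the conditional of each $j\in I^*_k$ in $\mathcal G^*$ with $\mathcal N(\mu_j,1)$. These densities serve only to state an assumption and are not observed.

**Assumption 2 (Minimality).** For every $\mathcal H\in\mathcal E$ and every edge $i\to j$ of $\mathcal H$, the conditional $p^{(1)}(x_j\mid x_{\pi_j^{\mathcal H}})$ depends on $x_i$.

**Assumption 3 (No accidental invariance).** For all $k$, $j$ and $Z\subseteq V\setminus\{j\}$, if $p^{(k)}(x_j\mid x_Z)=p^{(1)}(x_j\mid x_Z)$, then $p^{k,\mu}(x_j\mid x_Z)=p^{(1)}(x_j\mid x_Z)$ for all $\mu$.

**Assumption 4 (Local faithfulness).** For every fragile block $B$, either $p^{(1)}$ is faithful on $B$, or there is a $k$ such that $B\subseteq I_k^*$ and $p^{(k)}$ is faithful on $I^*_k$.

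Assumption 2 says that no member of $\mathcal E$ has a removable edge. It follows from Pearl's minimality condition [13], and it is ordinary causal minimality when $\mathcal E=\{\mathcal G^*\}$. Assumption 3 permits invariances created by cancellations inside the system. It excludes only those that come from a special choice of intervention.

Define the misfit
$$\eta(\mathcal G,\mathcal I)=\inf_\phi\sum_k D_{KL}\big(p^{(k)}\,\|\,f^{(k)}_{\mathcal G\mathcal I\phi}\big),$$
and let $\eta_0>0$ be its smallest positive value ($\infty$ if there is none).

**Theorem 1 (Identification under local faithfulness).** *Suppose that Assumptions 1–4 hold, $\lambda>0$ and $\lambda|\mathcal G^*|<\eta_0$. Then every DAG that maximizes $\mathcal S_{\mathcal I^*}$ is $\mathcal I^*$-Markov equivalent to $\mathcal G^*$.*

*Proof idea.* A maximizer fits the data exactly. Assumption 3 then forces the product of the conditionals over a target to be the same in a causal order and in an order of the maximizer. This equality implies a conditional independence for each pair of nodes that the target separates and the two orders rank differently. An extremal argument confines all disagreements to sets on which faithfulness is available. The full proof is in Appendix A.2. $\square$

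$\mathcal I^*$-faithfulness implies Assumptions 2–4 (Proposition 5), so this theorem contains Theorem 1 of [2]. Section 4 shows that the converse implication fails.

### 3.2 Interventions with unknown targets

Without faithfulness, we must prevent a candidate from saving edges by declaring extra targets. The largest possible saving is
$$m=|\mathcal G^*|-\min\{|\mathcal G|: p^{(k)}\in\mathcal M(\mathcal G)\text{ for all }k\}.$$

**Theorem 2 (Identification of unknown targets).** *Suppose that Assumptions 1–4 hold and that $\lambda,\lambda_R>0$ satisfy*
$$\lambda|\mathcal G^*|+\lambda_R|\mathcal I^*|<\eta_0\qquad\text{and}\qquad m\lambda<\lambda_R .$$
*Then every maximizer $(\hat{\mathcal G},\hat{\mathcal I})$ of $\mathcal S$ has $\hat{\mathcal I}=\mathcal I^*$ and $\hat{\mathcal G}\in\mathcal E$.*

*Proof idea.* By Assumption 3, a pair that fits contains all true targets. An extra target costs more than the edges it could save. See Appendix A.3. $\square$

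The second inequality holds whenever $d^2\lambda\le\lambda_R$. Under $\mathcal I^*$-faithfulness we have $m=0$, so this theorem contains Theorem 2 of [2].

### 3.3 Designs that make faithfulness unnecessary

Fix $\mathcal G^*$, $\mathcal I^*$ and $p^{(1)}$. An *experiment* is a choice of positive conditionals $p^{(k)}(x_j\mid x_{\pi_j^{\mathcal G^*}})$ for all $k\ge2$ and $j\in I_k^*$. We measure the distance between experiments by the $L^1$ distance between the resulting tuples. A concrete finite-dimensional family of experiments is
$$X_j:=\mu_{kj}+\sum_{i\in\pi_j^{\mathcal G^*}}w_{kij}\tanh(X_i)+N_j,\qquad j\in I_k^*, \tag{2}$$
with independent standard normal noises $N_j$.

**Theorem 3 (Exact design criterion).** *Fix $\mathcal G^*$ and $\mathcal I^*$.*

*(a) Let $p^{(1)}\in\mathcal M(\mathcal G^*)$ be arbitrary. If every fragile block meets a target, then Assumptions 3 and 4 hold on an open dense set of experiments. They also hold in family (2) for almost every $(\mu,w)$.*

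*(b) If no block is fragile, the same is true within the perfect experiments, and in family (2) with $w=0$ for almost every $\mu$.*

*(c) Let $B$ be a fragile block. There is a smooth $p^{(1)}\in\mathcal M(\mathcal G^*)$ that satisfies Assumption 2 and is faithful on every other block, and a DAG $\mathcal G'\notin\mathcal E$ with $|\mathcal G'|=|\mathcal G^*|$, with the following property. The pair $(\mathcal G',\mathcal I^*)$ fits the data of every experiment whose interventions on nodes of $B$, if there are any, are perfect.*

*Proof idea.* Each unwanted independence or invariance is an analytic condition on $(\mu,w)$. We show that it fails for some parameter, whatever the untargeted mechanisms are. For (c), we build a density in which a fragile edge can be reversed at no cost. See Appendix A.4. $\square$

In case (c), $\mathcal G'$ scores as well as $\mathcal G^*$ for any density model rich enough to approximate the data under $\mathcal G'$. For such models, Theorems 1–3 settle when the score identifies $\mathcal E$ and $\mathcal I^*$ for **every** minimal observational distribution.

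| Generic interventions | Necessary and sufficient condition |
|---|---|
| Imperfect | Every fragile block meets a target |
| Perfect | No block is fragile |

## 4 Examples

**Cancelling paths.** Let $\mathcal G^*$ have edges $1\to2\to3$ and $1\to3$. Let $p^{(1)}$ be linear Gaussian, with nonzero coefficients chosen so that $X_1$ and $X_3$ are independent. This density is unfaithful, and it factorizes over the sparser DAG $1\to2\leftarrow3$. Take $\mathcal I^*=(\emptyset,\{3\})$. Then $\mathcal E$ consists of the two orientations of the edge between 1 and 2, no block is fragile, and Assumption 2 holds. Assumptions 2–4 therefore hold for a generic intervention on $X_3$.

**Observations that orient nothing.** Let $\gamma$ and $\Gamma$ be the standard normal density and distribution function. Number the edges of any skeleton by $e=1,2,\dots$, and for the edge $e$ with ends $i,j$ put
$$r_e(t)=\cos\big(2^{e+1}\pi\,\Gamma(t)\big),\qquad \psi_{ij}=1+\tfrac12 r_e(x_i)r_e(x_j).$$
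A nonempty product of distinct $r_e$ has mean zero under $\gamma$, because a signed sum of distinct powers of two is nonzero. Hence, for any set $N$ of neighbours of $j$,
$$\gamma(x_j)\prod_{i\in N}\psi_{ij} \tag{3}$$
is a conditional density of $x_j$ that depends on every $x_i$ with $i\in N$. The construction resembles the failures of transitivity discussed in [20].

The density $p^{(1)}=\prod_j\gamma(x_j)\prod_{\{i,j\}}\psi_{ij}$ thus factorizes over every acyclic orientation of the skeleton. It satisfies Assumption 2. By Theorem 3(a), two generic imperfect interventions on complementary halves of $V$ suffice to identify $\mathcal E$ and the targets, however few edges they cut.

**Assumptions 2 and 3 cannot be dropped.** In the first example, take instead $\mathcal I^*=(\emptyset,\{1\},V)$. No block is fragile and $\mathcal G^*$ itself has no removable edge. Yet the complete DAG with order $3,1,2$ fits every experiment and reverses a cut edge. So minimality of $\mathcal G^*$ alone is not enough.

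Next, take the density of the second example on $1\to2$, with $\mathcal I^*=(\emptyset,\{1\})$ and the new marginal $\gamma(1+\frac12r_2)$ for $X_1$. Assumptions 2 and 4 hold. The marginal of $X_2$ is unchanged, so $2\to1$ also fits.

## 5 Conclusion

The DCDI score needs faithfulness only on fragile blocks, and a generic imperfect intervention provides it on every block that it targets. Perfect interventions lack this property, so imperfect ones can be strictly more informative when the system is unfaithful. As in [2], our guarantees concern exact maximization of the population score and assume no hidden confounders. Quantitative bounds on $\eta_0$ under random interventions are left for future work.

# Appendix

## A Theory

### A.1 Foundations

For a total order $\tau$ on $V$, let $P_\tau(j)$ be the set of strict predecessors of $j$. We use the following known facts.

**(F1)** A density $p\in\mathcal M(\mathcal G)$ satisfies every d-separation of $\mathcal G$, and nonadjacent nodes are d-separated by some set. If $Z\subseteq V\setminus\{j\}$ contains $\pi_j^{\mathcal G}$ and no descendant of $j$, then $p(x_j\mid x_Z)=p(x_j\mid x_{\pi_j^{\mathcal G}})$ [13].

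**(F2)** The d-separation in the second clause of $\mathcal I^*$-faithfulness implies the corresponding invariance for every tuple in $\mathcal M_{\mathcal I^*}(\mathcal G^*)$ [19].

**(F3)** Reversing one edge of a DAG gives a Markov equivalent DAG if and only if the edge is covered [4].

**(F4)** The *essential graph* $\mathcal D$ directs an edge exactly when all members of $\mathcal E$ agree on its orientation. Call the connected components of its undirected part *chain components*. The following properties are from [7], whose equivalence classes coincide with ours by [19].

- $\mathcal D$ is computable in polynomial time and has no partially directed cycle.
- Nodes in the same chain component have the same parents in $\mathcal D$.
- The members of $\mathcal E$ arise by orienting the chain components independently, each without cycles or immoralities. Any clique of a component can be placed first, in any order.

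Cut edges are directed in $\mathcal D$, so each chain component lies in one block.

Definition 2 is unchanged if $\mathcal G^*$ is replaced by another member of $\mathcal E$. Indeed, members share their chordless paths and the colliders on them. An edge on which two members disagree is uncut, so its ends are both in $S$ or both outside $S$.

An *identity* is a statement of the form $f(x_A)g(x_{A'})=f(x_C)g(x_{C'})$ a.e., where $f$ and $g$ are two possibly equal entries of a tuple of densities. Conditional independences and invariances of conditionals are identities. Membership in $\mathcal M_{\mathcal I}(\mathcal G)$ is a finite conjunction of identities. The next lemma collects standard arguments [1, 9, 12].

**Lemma 4.** *(i) Identities are preserved under $L^1$ limits.*

*(ii) Let a tuple depend on $\theta\in\mathbb R^n$ or $\theta\in[0,1]$, with all marginal densities analytic in $\theta$ for a.e. $x$. An identity that fails for one $\theta$ fails for almost every $\theta$.*

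*Proof.* (i) All marginals converge in $L^1$, hence a.e. along a subsequence.

(ii) For $x$ in a set of positive measure, the difference of the two sides is a nonzero analytic function of $\theta$. Its zero set is null, and Fubini's theorem gives the claim. $\blacksquare$

**Proposition 5.** *$\mathcal I^*$-faithfulness implies Assumptions 2–4 and $m=0$.*

*Proof.* By the first clause, adjacent nodes of $\mathcal G^*$ are dependent under $p^{(1)}$ given any set. This gives Assumption 2. By (F1), it also shows that any $\mathcal G$ with $p^{(1)}\in\mathcal M(\mathcal G)$ contains the skeleton of $\mathcal G^*$, so $m=0$. The paths in Definition 2 are d-connecting, so $p^{(1)}$ is faithful on every block.

By the second clause, an invariance between $p^{(k)}$ and $p^{(1)}$ comes from a d-separation. Replacing $p^{(k)}$ with $p^{k,\mu}$ keeps the tuple in $\mathcal M_{\mathcal I^*}(\mathcal G^*)$, so (F2) gives Assumption 3. $\blacksquare$

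**Proposition 6 (Recognizing fragile blocks).** *A block $B$ is fragile if and only if, in $\mathcal D$, it contains either*

*(i) a chordless undirected path $x-y-z$, or*

*(ii) an arrow $a\to b$ that is the only directed path of $\mathcal D$ from $a$ to $b$.*

*Proof.* In case (i), choose a member with $x\to y\to z$ and take a longest directed path from $y$ to $z$. This path stays in the chain component, and each of its edges is the only directed path between its ends. Since $x$ is a parent of $y$ but not of $z$, one of these edges is not covered. That edge is fragile.

Now suppose that (i) fails, so all chain components in $B$ are cliques. Let $a\to b$ in $B$ be fragile in $\mathcal H$. If it were undirected in $\mathcal D$, its ends would be consecutive in the order of their clique, and it would be covered. So it is an arrow of $\mathcal D$, and (ii) holds.

Conversely, given (ii), choose $\mathcal H\in\mathcal E$ with $a$ last and $b$ first in their respective components. The edge $a\to b$ is uncut. It is not covered, since otherwise (F3) would let us reverse it within $\mathcal E$. A longer directed path of $\mathcal H$ from $a$ to $b$ would begin and end with arrows of $\mathcal D$. Replace each stretch of that path inside a component by the last node of the stretch. Since nodes of a component share their parents, the result is a second directed path of $\mathcal D$ from $a$ to $b$, contradicting (ii). So $a\to b$ is fragile in $\mathcal H$. $\blacksquare$

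### A.2 Proof of Theorem 1

The first lemma is the reduction used in [2].

**Lemma 7 (Score differences).** *Under Assumption 1,*
$$\mathcal S(\mathcal G^*,\mathcal I^*)-\mathcal S(\mathcal G,\mathcal I)=\eta(\mathcal G,\mathcal I)+\lambda(|\mathcal G|-|\mathcal G^*|)+\lambda_R(|\mathcal I|-|\mathcal I^*|).$$
*If $\eta(\mathcal G,\mathcal I)=0$, then $(\mathcal G,\mathcal I)$ fits.*

*Proof.* The supremum in (1) equals $\sum_k\mathbb E_{p^{(k)}}\log p^{(k)}-\eta(\mathcal G,\mathcal I)$. The sum is finite and $\eta(\mathcal G^*,\mathcal I^*)=0$, which gives the formula. If $\eta(\mathcal G,\mathcal I)=0$, Pinsker's inequality makes the data an $L^1$ limit of tuples in $\mathcal M_{\mathcal I}(\mathcal G)$. Lemma 4(i) then applies. $\blacksquare$

Following the notation of Tian and Pearl [17], put
$$Q_p^\tau[S]=\prod_{j\in S}p(x_j\mid x_{P_\tau(j)}),\qquad Q_k^*=\prod_{j\notin I^*_k}p^{(1)}(x_j\mid x_{\pi_j^{\mathcal G^*}}).$$
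We have $Q_p^\tau[S]\,Q_p^\tau[V\setminus S]=p$. Integrating in decreasing $\tau$-order gives $\int Q_p^\tau[S]\,dx_S=1$.

**Lemma 8 (Consequences of an exact fit).** *Suppose that Assumption 3 holds and $(\mathcal G,\mathcal I)$ fits. Then $I_k^*\subseteq I_k$ for all $k$. If $\mathcal I=\mathcal I^*$, then for all $k$ and every topological order $\tau$ of $\mathcal G$,*
$$Q^\tau_{p^{(k)}}[V\setminus I_k^*]=Q^\tau_{p^{(1)}}[V\setminus I_k^*]=Q_k^* .$$

*Proof.* Let $j\in I_k^*$ and $Z\subseteq V\setminus\{j\}$. Raising $\mu_j$ by one multiplies $p^{k,\mu}(x_j\mid x_Z)$ by $e^{x_j}$ times a function of $x_Z$, so this conditional varies with $\mu$. Assumption 3 gives $p^{(k)}(x_j\mid x_Z)\ne p^{(1)}(x_j\mid x_Z)$. Taking $Z=\pi_j^{\mathcal G}$ shows that $j\in I_k$.

Now let $\mathcal I=\mathcal I^*$, $I=I_k^*$ and $R=Q^\tau_{p^{(1)}}[V\setminus I]$. For $j\notin I$, the conditionals of $x_j$ given $x_{P_\tau(j)}$ agree under $p^{(k)}$ and $p^{(1)}$, by (F1). This is the first equality. By Assumption 3, they also agree with the conditional under every $p^{k,\mu}$. Hence
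$$Q_k^*\prod_{j\in I}\gamma(x_j-\mu_j)=p^{k,\mu}=R\;Q^\tau_{p^{k,\mu}}[I].$$
Divide by $R$ and integrate over $x_I$. For a.e. $x_{V\setminus I}$ and all rational $\mu$, we obtain
$$\int e^{\mu\cdot x_I}\,\frac{Q_k^*}{R}\prod_{j\in I}\gamma(x_j)\,dx_I=e^{\|\mu\|^2/2}.$$
The left side is the Laplace transform of a positive measure. By convexity it is finite everywhere, hence continuous, so the equation holds for all $\mu$. The measure is therefore standard Gaussian, and $Q_k^*=R$. $\blacksquare$

The next lemma extracts pairwise independences from a single equality of products. It needs only positivity.

**Lemma 9 (Inverted pairs).** *Let $\sigma,\tau$ be orders with $Q_p^\sigma[S]=Q_p^\tau[S]$. Suppose that $i<_\sigma j$, that $j<_\tau i$, and that $S$ contains exactly one of $i,j$. Then, under $p$, the variables $X_i$ and $X_j$ are independent given $X_{Z_{ij}}$, where*
$$Z_{ij}=P_\sigma(j)\cap P_\tau(i).$$

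*Proof.* The hypothesis also holds for $S^c=V\setminus S$. For $T\in\{S,S^c\}$, write $Q[T]$ for the common product, and put
$$Q_A[T]=\int Q[T]\,dx_{T\setminus A}.$$
Call $A$ a *corner* if $A=A_\sigma\cap A_\tau$ for initial segments $A_\sigma$ of $\sigma$ and $A_\tau$ of $\tau$.

We first show that, for a corner $A$, the function $Q_A[T]$ depends only on $x_A$. Integrating out $T\setminus A_\sigma$ in decreasing $\sigma$-order leaves $Q_p^\sigma[T\cap A_\sigma]$, a function of $x_{A_\sigma}$. The remaining integrations preserve this property. By symmetry, $Q_A[T]$ is also a function of $x_{A_\tau}$. By Fubini's theorem, it is a function of $x_{A_\sigma\cap A_\tau}$.

Next we show that every corner satisfies
$$p(x_A)=Q_A[S]\,Q_A[S^c]. \tag{4}$$
For $A_\sigma=V$, this is the chain rule along $\tau$. Shrink $A_\sigma$ one node at a time. Each step either leaves $A$ unchanged or removes one node $n$ from it, say $n\in T$. Then $Q_A[T^c]=Q_{A\setminus\{n\}}[T^c]$, which does not depend on $x_n$ because $A\setminus\{n\}$ is a corner. Integrating (4) over $x_n$ therefore gives (4) for $A\setminus\{n\}$.

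Finally, take $A_\sigma=P_\sigma(j)\cup\{j\}$ and $A_\tau=P_\tau(i)\cup\{i\}$. Then $A=Z_{ij}\cup\{i,j\}$, and both $A\setminus\{i\}$ and $A\setminus\{j\}$ are corners. Let $T$ be the one of $S,S^c$ that contains $i$. Equation (4) becomes
$$p(x_A)=Q_{A\setminus\{j\}}[T]\;Q_{A\setminus\{i\}}[T^c].$$
The first factor is a function of $(x_i,x_{Z_{ij}})$ and the second is a function of $(x_j,x_{Z_{ij}})$. $\blacksquare$

We now turn to the combinatorial core. Its extremal choice of an edge adapts a device of Chickering [4].

**Lemma 10 (Sparsest fits).** *Under Assumptions 2–4, if $(\mathcal G,\mathcal I^*)$ fits and $|\mathcal G|\le|\mathcal G^*|$, then $\mathcal G\in\mathcal E$.*

*Proof.* Fix a topological order $\tau$ of $\mathcal G$, and call an edge $a\to b$ *backward* if $b<_\tau a$. Choose $\mathcal H\in\mathcal E$ with the fewest backward edges, and a topological order $\sigma$ of $\mathcal H$. Parents and paths refer to $\mathcal H$ unless stated otherwise. No backward edge is both uncut and covered. Otherwise, by (F3), reversing it would give a member of $\mathcal E$ with fewer backward edges.

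Both $(\mathcal G,\mathcal I^*)$ and $(\mathcal H,\mathcal I^*)$ fit. Lemmas 8 and 9 therefore give the following.

> $(\star)$ If $i<_\sigma j$, $j<_\tau i$, and $I_k^*$ contains exactly one of $i,j$, then $X_i$ and $X_j$ are independent given $X_{Z_{ij}}$, under both $p^{(1)}$ and $p^{(k)}$.

Call $S$ a *witness* if it is a block on which $p^{(1)}$ is faithful, or a target $I_k^*$ on which $p^{(k)}$ is faithful. Let $W$ be the union of all witnesses. It is a union of blocks. By Assumption 4, every fragile block lies in a witness.

**Step 1.** *Let $S$ be a witness, and let $u\to v_1\to\dots\to v_r$ be a path with $u\notin S$ and $v_1,\dots,v_r\in S$. Then $u<_\tau v_r$.*

Suppose not. After truncating the path, we may assume that $v_r$ is its only node that precedes $u$ in $\tau$. Then $Z_{uv_r}$ contains no node of the path.

If $S=I_k^*$, then $(\star)$ makes $X_u$ and $X_{v_r}$ independent given $X_{Z_{uv_r}}$ under $p^{(k)}$. If $S$ is a block, then some target cuts $u\to v_1$. That target also separates $u$ from $v_r$, so the same independence holds under $p^{(1)}$. A shortest directed path from $u$ to $v_r$ within the nodes of our path is chordless and has its arrowheads in $S$. In both cases this contradicts faithfulness on $S$.

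**Step 2.** *Let $u_0\to\dots\to u_r$ be a path with $r\ge1$ and $u_0\notin W$. Suppose that all its backward edges have their heads in $W$. Then $u_0<_\tau u_r$.*

We show $u_0<_\tau u_s$ by induction on $s\ge1$. If $u_s\notin W$, then $u_0\le_\tau u_{s-1}<_\tau u_s$. Otherwise $u_s$ lies in a witness $S$. Let $u_t$ be the last node before $u_s$ on the path that is outside $S$. It exists because $u_0\notin W$. Step 1 gives $u_0\le_\tau u_t<_\tau u_s$.

**Step 3.** *Let $b$ be the head of a backward edge, and let $a$ be its last parent in $\tau$. Then $a\to b$ is backward, uncut and not covered.*

The edge is backward by the choice of $a$. We have $\pi_b^{\mathcal H}\subseteq Z_{ab}\cup\{a\}\subseteq P_\sigma(b)$, so (F1) gives
$$p^{(1)}(x_b\mid x_a,x_{Z_{ab}})=p^{(1)}(x_b\mid x_{\pi_b^{\mathcal H}}).$$
This depends on $x_a$ by Assumption 2. By $(\star)$, the edge is uncut. Being backward and uncut, it is not covered.

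**Step 4.** *Every backward edge has its head in $W$.*

Otherwise, let $b$ be the first node in $\sigma$ that is outside $W$ and is the head of a backward edge. Take $a$ as in Step 3. The nodes $a$ and $b$ share a block, which is disjoint from $W$ and hence not fragile. So there is a second directed path from $a$ to $b$, and it passes through another parent $c$ of $b$.

All nodes on the part of this path from $a$ to $c$ precede $b$ in $\sigma$. By the choice of $b$, Step 2 applies to this part and gives $a<_\tau c$. This contradicts the choice of $a$.

**Step 5.** *$\mathcal G$ and $\mathcal H$ have the same skeleton.*

Let $i\to j$ be an edge of $\mathcal H$. If $j$ lies in a witness, then some $p^{(k)}$ makes $X_i$ and $X_j$ dependent given every set. They are then adjacent in $\mathcal G$, by (F1).

If $j\notin W$, then $P_\tau(j)$ contains all parents of $j$ by Step 4. It contains no descendant of $j$, by Steps 2 and 4. Applying (F1) in both graphs gives
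$$p^{(1)}(x_j\mid x_{\pi_j^{\mathcal H}})=p^{(1)}(x_j\mid x_{P_\tau(j)})=p^{(1)}(x_j\mid x_{\pi_j^{\mathcal G}}).$$
Assumption 2 now yields $i\in\pi_j^{\mathcal G}$. So the skeleton of $\mathcal G$ contains that of $\mathcal H$. They are equal because $|\mathcal G|\le|\mathcal H|$.

**Step 6.** *$\mathcal G=\mathcal H$.*

Otherwise there is a backward edge. Let $b$ be the first head of such an edge in $\sigma$, and take $a$ as in Step 3. No edge between nodes of $P_\sigma(b)$ is backward. A directed path from $a$ to another parent $c$ of $b$ would therefore give $a<_\tau c$, so there is no such path. Hence $a\to b$ is fragile, and $a,b$ lie in a common witness $S$. Since the edge is not covered, one of two cases occurs.

*Case 1: some $c$ is a parent of $a$ but not of $b$.* Then $c\to a\to b$ is chordless in $\mathcal H$, while $\mathcal G$ has the immorality $c\to a\leftarrow b$. Some set d-separates $c$ and $b$ in $\mathcal G$, and it must omit $a$.

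*Case 2: some $c\ne a$ is a parent of $b$ but not of $a$.* The edge $a\to c$ was excluded above, so $a\to b\leftarrow c$ is an immorality of $\mathcal H$. Some set d-separates $a$ and $c$ in $\mathcal G$. It must contain $b$, because $\mathcal G$ has the edge $b\to a$.

In either case, the resulting independence holds under every $p^{(k)}$ and contradicts faithfulness on $S$. $\blacksquare$

*Proof of Theorem 1.* Let $\hat{\mathcal G}$ be a maximizer. By Lemma 7,
$$\eta(\hat{\mathcal G},\mathcal I^*)\le\lambda(|\mathcal G^*|-|\hat{\mathcal G}|)<\eta_0 .$$
So the misfit is zero, $(\hat{\mathcal G},\mathcal I^*)$ fits, and $|\hat{\mathcal G}|\le|\mathcal G^*|$. Lemma 10 gives $\hat{\mathcal G}\in\mathcal E$. $\blacksquare$

### A.3 Theory for unknown targets

*Proof of Theorem 2.* By Lemma 7, a maximizer satisfies
$$\eta(\hat{\mathcal G},\hat{\mathcal I})\le\lambda|\mathcal G^*|+\lambda_R|\mathcal I^*|<\eta_0 ,$$
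so it fits. The same lemma then gives
$$\lambda_R(|\hat{\mathcal I}|-|\mathcal I^*|)\le\lambda(|\mathcal G^*|-|\hat{\mathcal G}|)\le m\lambda<\lambda_R. \tag{5}$$
Thus $|\hat{\mathcal I}|\le|\mathcal I^*|$, and Lemma 8 forces $\hat{\mathcal I}=\mathcal I^*$. The first inequality in (5) now gives $|\hat{\mathcal G}|\le|\mathcal G^*|$, and Lemma 10 applies. $\blacksquare$

The unknown-target theorem of [2] presupposes that the observational data set is labelled. To remove this, let $\mathcal S_\ell$ be the score (1) with data set $\ell$ in the observational role. Consider the condition
$$p^{(k)}(x_j\mid x_Z)\ne p^{(\ell)}(x_j\mid x_Z)\quad\text{for all }k\ne\ell,\ j\in I_k^*,\ Z\subseteq V\setminus\{j\}. \tag{6}$$
Appendix A.4 shows that it is generic in the sense of Theorem 3.

**Corollary 11 (Unlabelled observational data).** *Assume (6) and the hypotheses of Theorem 2, with $\eta_0$ computed over all choices of $\ell$. Suppose that no $I_\ell^*$ with $\ell\ge2$ is contained in all of $I_2^*,\dots,I_K^*$. Then every maximizer $(\ell,\mathcal G,\mathcal I)$ of $\mathcal S_\ell(\mathcal G,\mathcal I)$ has $\ell=1$, $\mathcal I=\mathcal I^*$ and $\mathcal G\in\mathcal E$.*

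*Proof.* As in (5), a maximizer fits with reference $\ell$ and has $|\mathcal I|\le|\mathcal I^*|$. By (6), $I_k\supseteq I_k^*\cup I_\ell^*$ for all $k\neq\ell$. If $\ell\ge2$, then
$$|\mathcal I|\ge|\mathcal I^*|+\sum_{k\ge2}|I_\ell^*\setminus I_k^*|>|\mathcal I^*|,$$
a contradiction. So $\ell=1$, and Theorem 2 applies. $\blacksquare$

### A.4 Proof of Theorem 3

**Lemma 12 (Interventions create local faithfulness).** *Let $p\in\mathcal M(\mathcal G^*)$ and let $S$ be a union of blocks. For $\theta=(\mu,w)$, obtain $p^\theta$ from $p$ by replacing the conditionals of the nodes in $S$ as in (2). Then all marginals of $p^\theta$ are analytic in $\theta$ for a.e. $x$. Moreover, $p^\theta$ is faithful on $S$ for almost every $\theta$.*

*Proof.* For complex $\theta$ in a bounded set, the means in (2) are bounded. Each replaced factor then has modulus at most a constant times $e^{-x_j^2/4}$. So $|p^\theta|$ is dominated by a multiple of the density in which these factors are $\mathcal N(0,2)$. Wherever a marginal of that density is finite, the corresponding marginal of $p^\theta$ is entire in $\theta$.

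By Lemma 4(ii), it remains to find, for each path and set $Z$ in Definition 2, one $\theta$ under which the ends of the path are dependent given $X_Z$. We find one whose weights vanish off the path.

**Case 1: a single edge or an immorality.** Compare $\theta=0$ with the parameter that has weight one on the edges of the path and is otherwise zero. For an edge $i\to j$, the ratio of the two densities is
$$\rho=\exp\big(x_j\tanh x_i-\tfrac12\tanh^2x_i\big).$$
For $i\to\ell\leftarrow j$, it is $\rho=\exp(x_\ell s-s^2/2)$ with $s=\tanh x_i+\tanh x_j$.

In both cases $\rho$ is a function of $(x_i,x_j,x_Z)$, so it is also the ratio of the marginals on these variables. If both densities satisfied the independence, $\rho$ would be a function of $(x_i,x_Z)$ times a function of $(x_j,x_Z)$. This is impossible, since $\partial_i\partial_j\log\rho$ never vanishes.

**Case 2: a longer path without colliders.** We use induction on the length. Let $\ell$ be the neighbour of $i$ on the path. By induction, there is a $\theta^\circ$, with weights supported on the subpath from $\ell$ to $j$, under which $X_\ell$ and $X_j$ are dependent given $X_Z$.

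Let $y\in\{i,\ell\}$ be the head of the edge between $i$ and $\ell$. Since $\ell$ is not a collider, all weights into $y$ vanish in $\theta^\circ$. We vary only $\mu_y$ and the weight $w$ of this edge. Suppose, for a contradiction, that $X_i$ and $X_j$ are independent given $X_Z$ for all values of these two parameters.

The variation multiplies the density by a function of $(x_i,x_\ell)$. So for a fixed Borel set $F$, it does not change
$$h=\mathbb P(X_j\in F\mid x_i,x_\ell,x_Z).$$
It does change the conditional density of $x_\ell$, which becomes
$$p^\theta(x_\ell\mid x_i,x_Z)\ \propto\ p^{\theta^\circ}(x_\ell\mid x_i,x_Z)\,\exp\Big\{\big(\alpha+w\,u(x_i)\big)v(x_\ell)-\tfrac{\kappa}{2}w^2v(x_\ell)^2\Big\}, \tag{7}$$
where
$$(\alpha,u,v,\kappa)=\begin{cases}(\mu_y-\mu_y^\circ,\ \tanh,\ \mathrm{id},\ 0)&\text{if }y=\ell,\\ (-w\mu_y,\ \mathrm{id},\ \tanh,\ 1)&\text{if }y=i.\end{cases}$$
Every pair $(\alpha,w)$ with $w\ne0$ is attained.

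Under $\theta^\circ$, the variable $v(X_\ell)$ is Gaussian or bounded. It therefore has all conditional exponential moments for a.e. $(x_i,x_Z)$. Consequently, the mean $H(x_i,x_Z;\alpha,w)$ of $h$ under (7) is smooth in $(\alpha,w)\in\mathbb R^2$.

For $w\neq0$, this mean equals $\mathbb P_\theta(X_j\in F\mid x_i,x_Z)$. Apply the assumed independence at rational $(\alpha,w)$ with $w\ne0$, and extend by continuity. For a.e. $x_Z$, and outside one null set of values of $x_i$, the function $H$ is then constant in $x_i$ for all $(\alpha,w)$.

Fix such an $x_Z$ and write $c(\alpha)=H(x_i,x_Z;\alpha,0)$. By (7),
$$\partial_wH(x_i,x_Z;\alpha,0)=u(x_i)\,c'(\alpha).$$
The left side is constant in $x_i$ and $u$ is injective, so $c$ is constant. Therefore
$$\mathbb E_{\theta^\circ}\big[(h-c)\,e^{\alpha v(X_\ell)}\mid x_i,x_Z\big]=0\qquad\text{for all }\alpha .$$
Uniqueness of Laplace transforms and injectivity of $v$ give $h=c$ a.e. So $h$ depends only on $x_Z$. Since $F$ was arbitrary, $X_j$ is independent of $(X_i,X_\ell)$ given $X_Z$ under $\theta^\circ$. This contradicts the choice of $\theta^\circ$. $\blacksquare$

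*Proof of Theorem 3(a) and (b).* Consider the following finite list of identities, which depends only on $p^{(1)}$, $\mathcal G^*$ and $\mathcal I^*$:

1. the invariances $p^{(k)}(x_j\mid x_Z)=p^{(1)}(x_j\mid x_Z)$ that fail when $p^{(k)}$ is replaced by some $p^{k,\mu}$;
2. the equalities excluded by (6);
3. for part (a) only, the independences of $p^{(k)}$ excluded by faithfulness on $I_k^*$.

Call an experiment *good* if all of them fail. A good experiment satisfies Assumption 3 and (6). It also satisfies Assumption 4, because in (a) each fragile block is contained in a target, and in (b) there is no fragile block. Good experiments form an open set by Lemma 4(i).

Each listed identity fails somewhere in family (2). For type 1, this holds at $w=0$ by definition. For type 2, it holds at $w=0$ because $p^{k,\mu}(x_j\mid x_Z)$ varies with $\mu_{kj}$, as in Lemma 8, while $p^{(\ell)}$ does not. For type 3, it is Lemma 12. By Lemma 4(ii), almost every $(\mu,w)$ is good in (a), and almost every $\mu$ with $w=0$ is good in (b).

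For density, we interpolate conditionals as in [1]. Mix each conditional of an arbitrary experiment with the corresponding conditional of a good one, using weights $1-t$ and $t$. The mixture is perfect if both experiments are. Its marginals are polynomial in $t$, and it is good at $t=1$. It is therefore good for almost every $t$, by Lemma 4(ii). As $t\to0$, it converges in $L^1$ to the original experiment. $\blacksquare$

*Proof of Theorem 3(c).* Give each $j\in B$ the conditional (3) with $N=\pi_j^{\mathcal G^*}$. Give the other nodes conditionals of the form (2). By Lemma 12, we may choose their parameters so that the resulting smooth density $p^{(1)}$ is faithful on $V\setminus B$. It is then faithful on every block other than $B$.

Consider any experiment whose interventions on $B$ are perfect, and any $\mathcal H\in\mathcal E$. We claim that, for $j\in B$,
$$p^{(k)}(x_j\mid x_{\pi_j^{\mathcal H}})=\begin{cases}\gamma(x_j)\prod_{i\in\pi_j^{\mathcal H}}\psi_{ij}&\text{if }B\cap I_k^*=\emptyset,\\[2pt] \text{a function of }x_j\text{ alone}&\text{if }B\subseteq I_k^*.\end{cases} \tag{8}$$
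To see this, orient the edges inside $B$ as in $\mathcal H$ and all other edges as in $\mathcal G^*$. By (F4), the result is a DAG, and the nodes of $B$ have the same parents in it as in $\mathcal H$. Reassigning each factor $\psi_{ij}$ that occurs in $p^{(k)}$ to the head of its edge factorizes $p^{(k)}$ over this DAG. The factors of the nodes in $B$ are those in (8), which proves the claim.

Assumption 2 follows from (8) for edges with head in $B$. For all other edges, it follows from faithfulness on $V\setminus B$.

Finally, choose $\mathcal H\in\mathcal E$ with a fragile edge $a\to b$ in $B$, and reverse that edge to obtain $\mathcal G'$. The graph $\mathcal G'$ is acyclic because there is no other directed path from $a$ to $b$. It is not in $\mathcal E$, by (F3). The data lie in $\mathcal M_{\mathcal I^*}(\mathcal H)$, and we modify their factorizations over $\mathcal H$ as follows.

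- If $B\cap I_k^*=\emptyset$, move the factor $\psi_{ab}$ from the conditional of $b$ to that of $a$. By (3), the results are conditional densities for $\mathcal G'$, and they are the same for all such $k$.
- If $B\subseteq I_k^*$, the conditionals of $a$ and $b$ ignore their parents and need no change.

All other conditionals are kept. Hence $(\mathcal G',\mathcal I^*)$ fits. $\blacksquare$
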